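\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bf The Sparsity Threshold of Gaussian Split Feasibility Problems with Many Columns, and a 1.3-Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $M\times N$ standard Gaussian matrix, and let $Q\subset\R^M\setminus\{0\}$ be a compact convex set that does not depend on $A$. We determine how sparse a solution of $Ax\in Q$ can be. The answer is a number $\sigma$ defined by the intrinsic volumes of the cone generated by $Q$. If $\sigma\ge\ln^3N$ and $N/\sigma$ grows faster than every power of $\ln N$, then with high probability the sparsest solution has $(1+o(1))\sigma$ nonzero entries, with or without the constraint $x\ge0$. The set $Q$ may have any shape, and its interior may be empty. We also give a polynomial-time algorithm that uses projections onto the cone and reads the columns once. Given a level $s\ge\sigma$ in the same range, with high probability it selects at most $1.3s$ columns that support a nonnegative solution. The limiting constant is $\max_{c>0}(1+1/c)(1-e^{-c})=1.2984\ldots$, and no algorithm that accepts or rejects each column on arrival has a smaller one.
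\end{abstract}

\section{Introduction}

The subject of this paper is the split feasibility problem with sparsity and nonnegativity ($SFP_{SN}$):
\begin{equation}\label{sfp}
\text{find } x\in\R^N \text{ such that } Ax\in Q,\quad x\ge0,\quad \|x\|_0\le s .
\end{equation}
Here $A\in\R^{M\times N}$, the set $Q$ is nonempty, compact and convex, $0\notin Q$, and $\|x\|_0$ counts the nonzero entries of $x$. A point $Q$ gives linear equations, a ball gives least squares with a prescribed residual, a box gives a separate tolerance for each row, and a simplex gives linear inequalities. We write $s^*_+$ for the least $s$ for which (\ref{sfp}) is solvable, and $s^*$ for the same quantity without the sign constraint.

Pan, Xiu and Zhou \cite{PXZ} treated the case $Q=\{b\}$. They showed that their gradient support projection algorithm converges to a local minimizer of the residual when any $s$ columns are independent, and they tested it on Gaussian matrices. They closed by proposing the sparse version of the split feasibility problem of Censor and Elfving \cite{CE}. Local convergence leaves two basic questions about this problem open. For which $s$ does it have a solution? How close to that $s$ can an efficient algorithm come?

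For arbitrary matrices, the minimal sparsity is NP-hard to compute \cite{Nat} and even to approximate within a constant factor \cite{AK}; see also \cite{FKT}. For Gaussian matrices and a prescribed support, the problem is convex. Its threshold is then given for every convex cone by Gordon's theorem \cite{Gor} and the kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. When the support is free, the closest results that we know concern Euclidean balls. Fletcher et al.\ \cite{FRGR} bounded the error of sparse approximation by rate-distortion arguments. Venkataramanan, Joseph and Tatikonda \cite{VJT} analysed sparse regression codes by the second moment method, and Venkataramanan, Sarkar and Tatikonda \cite{VST} showed that a greedy encoder is asymptotically optimal at fixed distortion. In these codes the nonzero coefficients are fixed in advance. For a general $Q$, which may be thin in many directions and at many different scales, the support and the coefficients both matter to first order.

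We answer both questions for every deterministic $Q$ when $A$ has independent $N(0,1)$ entries, the sparsity is at least $\ln^3N$, and $N$ divided by the sparsity grows faster than every power of $\ln N$. Let $v_0,\dots,v_M$ be the intrinsic volumes of the cone generated by $Q$. Let $\sigma$ be the least $s$ such that
\[
-\ln\sum_{k=0}^M v_{M-k}\,e^{-\lambda k}\ \le\ s\ln(N/s)+s\lambda\qquad\text{for all }\lambda\ge0 .
\]
The left side is the cost of reaching the cone at resolution $e^{-\lambda}$. The two terms on the right count supports and coefficient vectors at that resolution. First, we prove that if $\sigma$ is in the stated range, then $s^*/\sigma$ and $s_+^*/\sigma$ both tend to one in probability (Corollary \ref{cor:main}). Second, given $s\ge\sigma$ in that range and a projection oracle for the cone, we find with high probability, in polynomial time, at most $(\kappa+\epsilon)s$ columns that support a nonnegative solution (Theorem \ref{thm:alg}), where
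\begin{equation}\label{kappa}
\kappa=\max_{c>0}\,(1+1/c)(1-e^{-c})=1.2984\ldots
\end{equation}
Third, we show that $\kappa$ is optimal among one-pass algorithms (Theorem \ref{thm:online}).

Several ideas are borrowed. Selecting fresh columns by their correlation with a current direction, with decreasing weights, comes from \cite{VST}; Ohayon et al.\ \cite{DDCM} steer diffusion models in a similar way. Our direction is a discrete form of the F\"ollmer drift \cite{Leh}, which we analyse by infimum convolution as in \cite{Mau,BGL}. The existence proof follows the energy method for projections of measures \cite{Mat}. The main new step is to split the cone into one convex problem for each scale, with an effective codimension that can be read from the intrinsic volumes and that decreases by one for each column already chosen.

Section 2 defines the threshold and proves that it is necessary. Section 3 develops the geometry. Section 4 presents the algorithm, and Section 5 proves that the threshold is sufficient. Section 6 contains examples and the one-pass lower bound, and Section 7 concludes.

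\section{Necessary Condition for Feasibility}

Throughout, $A$ has independent $N(0,1)$ entries and $N\to\infty$. The dimension $M$ and the deterministic set $Q$ may depend on $N$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. We write $g$ for a standard Gaussian vector in $\R^M$, $\gamma$ for its law, $\BB$ for a Euclidean unit ball, and $P_T$ for the projection onto a closed convex set $T$.

Put $K=\{ty: t\ge0,\ y\in Q\}$. Since $Q$ is compact and strictly separated from the origin, $K$ is a closed convex cone with $K\cap(-K)=\{0\}$. Up to positive scaling of $x$, the condition $Ax\in Q$ is the same as $Ax\in K\setminus\{0\}$.

We use two facts about the conic intrinsic volumes $v_0,\dots,v_M$ of $K$, which are nonnegative and sum to one. By \cite[Proposition 4.6]{MT}, applied to the polar cone,
\begin{equation}\label{G}
G(\lambda):=-\ln\sum_{k=0}^Mv_{M-k}e^{-\lambda k}=-\ln\E\exp\Big(-\frac{e^{2\lambda}-1}{2}\dist^2(g,K)\Big),\qquad\lambda\ge0 .
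\end{equation}
Thus $G$ is concave and nondecreasing, with $0\le G(\lambda)\le M\lambda$. By the Crofton formula \cite[Section 5]{ALMT}, a uniformly random subspace $W$ of dimension $k\le M$ satisfies
\begin{equation}\label{crofton}
\PP(W\cap K\ne\{0\})=2(v_{M-k+1}+v_{M-k+3}+\cdots).
\end{equation}

\begin{definition}
The \emph{threshold} $\sigma=\sigma(Q,N)$ is the least real $s\in(0,N/e]$ such that
\begin{equation}\label{F}
G(\lambda)\le s\big(\ln(N/s)+\lambda\big)\qquad\text{for all }\lambda\ge0 ,
\end{equation}
and $\sigma=\infty$ if there is none. A level $s=s(N)$ is \emph{admissible} if
\[
s\ge\ln^3N\qquad\text{and}\qquad \ln(N/s)/\ln\ln N\to\infty .
\]
\end{definition}

The right side of (\ref{F}) increases with $s$ on $(0,N/e]$, so (\ref{F}) holds for all $s\in[\sigma,N/e]$. Also $\sigma\le M$ whenever $M\le N/e$. Hence $\sigma$ automatically meets the second requirement if $M\le N^{1-c}$ for a fixed $c>0$.

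\begin{theorem}\label{thm:nec}
If $\sigma$ is admissible and $\epsilon\in(0,1)$ is fixed, then $s^*>(1-\epsilon)\sigma$ w.h.p.
\end{theorem}

\begin{proof}
Let $k=\lfloor(1-\epsilon)\sigma\rfloor\le M$. Condition (\ref{F}) fails at $(1-\epsilon/2)\sigma$, so there is a $\lambda$ with $G(\lambda)\ge(1-\epsilon/2)\sigma(\ln(N/\sigma)+\lambda)$. The right side of (\ref{crofton}) is at most $2e^{\lambda k-G(\lambda)}$. A union bound gives
\[
\PP(s^*\le k)\le2\binom Nke^{\lambda k-G(\lambda)}\le2\exp\Big(-\frac\epsilon2\sigma\ln(N/\sigma)+O(\sigma)\Big)\to0 .\qedhere
\]
\end{proof}

\section{Geometry of the Cone at Different Scales}

In Sections 3--5, $s\ge\sigma$ is admissible and $n\ge10$ is a fixed integer. The symbols $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that may depend on $n$, but not on $M$ or $Q$. Set
\begin{gather*}
L=\ln N,\qquad\Lambda=\ln(N/s),\qquad\theta=n^{-2},\qquad J=n^3,\qquad\lambda_i=i\theta\Lambda,\qquad\delta_i=e^{-\lambda_i},\\
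\tau_i=\delta_i/L,\qquad\rho_i=\delta_i/L^2,\qquad R_i=\delta_i\sqrt s\,L^{-5/4},\qquad d_i=\frac{G(\lambda_i)-G(\lambda_{i-1})}{\theta\Lambda}.
\end{gather*}
By admissibility, $\delta_{i+1}/\delta_i=e^{-\theta\Lambda}$ is smaller than every fixed power of $1/L$. Also $R_i=o(\tau_i\sqrt s)$ and $\rho_i\sqrt{s\Lambda}=o(R_i)$. By concavity and (\ref{F}), the $d_i$ are nonincreasing and $d_i\le G(\lambda_i)/\lambda_i\le s(1+1/(i\theta))$. In particular,
\begin{equation}\label{d}
d_n\le(n+1)s,\qquad d_J\le(1+1/n)s .
\end{equation}

For a closed convex set $T$ and $\tau,\rho>0$, define
\[
\psi(T,\tau)=\tau^{-1}\big(\E\dist^2(\tau g,T)\big)^{1/2},\qquad f_{T,\rho}(y)=\exp\big(-\dist^2(y,T)/(2\rho^2)\big).
\]
If $T$ is a subspace, $\psi^2$ is its codimension. In general we regard $\psi^2$ as the codimension at scale $\tau$. Translating $T$ by $r$ changes $\psi(T,\tau)$ by at most $\|r\|/\tau$.

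\subsection{An Anchor Point}

We first find one short vector of $K$ at which the codimensions are bounded by the slopes of $G$.

\begin{lemma}\label{lem:anchor}
There is a $y^\circ\in K\setminus\{0\}$ with $\|y^\circ\|=o(\sqrt s)$ such that $C:=K-y^\circ$ satisfies
\[
\psi(C,\delta_i)^2\le d_i+o(s),\qquad n\le i\le J .
\]
\end{lemma}

\begin{proof}
Write $\KL(X)$ for the relative entropy of the law of $X$ with respect to $\gamma$. We use the Gibbs inequality $-\ln\E e^{-F(g)}\le\E F(X)+\KL(X)$. For linear $F$ it gives $\|\E X\|^2\le2\KL(X)$.

Fix $i$, and let $X$ have density $\exp\big(G(\lambda_i)-\frac12(e^{2\lambda_i}-1)\dist^2(\cdot,K)\big)$ with respect to $\gamma$. Then $\KL(X)\le G(\lambda_i)=O(s\Lambda)$, so $\|\E X\|=O(\sqrt{s\Lambda})$. Differentiating (\ref{G}) gives
\[
\E\dist^2(X,K)=\delta_i^2G'(\lambda_i)\le\delta_i^2d_i .
\]
By Jensen's inequality we can therefore choose $y_i\in K$ with $\|y_i-\E X\|=O(\delta_i\sqrt s)$.

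For $\lambda>0$ put $\delta=e^{-\lambda}$, $a=\sqrt{1-\delta^2}$ and $X_\lambda=aX+\delta g$, with $g$ independent of $X$. Let $D(\lambda)=\KL(X_\lambda)$. By data processing, $0\le D\le G(\lambda_i)$. De Bruijn's identity, in its conditional-mean form \cite{GSV}, reads
\[
D'(\lambda)=a^2\delta^{-2}\,\E\big\|X_\lambda-a^{-1}\E[X\mid X_\lambda]\big\|^2 .
\]
The distance to $K$ is convex and positively homogeneous, so
\begin{equation}\label{S}
S(\lambda):=\delta^{-1}\big(\E\dist^2(X_\lambda,K)\big)^{1/2}\le a^{-1}\big(\sqrt{D'(\lambda)}+e^{\lambda-\lambda_i}\sqrt{d_i}\big).
\end{equation}
On $[\lambda_{i-1},\lambda_i]$ we have $a=1-o(1)$. By the mean value theorem, some $\lambda'\in[\lambda_{i-1},\lambda_{i-1}+\ln L]$ has $D'(\lambda')\le G(\lambda_i)/\ln L=o(s\Lambda)$. The Gibbs inequality and (\ref{S}) then give
\[
D(\lambda')\ge G(\lambda')-\tfrac12S(\lambda')^2\ge G(\lambda_{i-1})-o(s\Lambda).
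\]
The interval $[\lambda',\lambda_i-\ln L]$ has length $(1-o(1))\theta\Lambda$, so it contains a $\lambda$ with $D'(\lambda)\le d_i+o(s)$. At this $\lambda$ we have $\delta\ge L\delta_i$ and $S(\lambda)\le\sqrt{d_i}+o(\sqrt s)$. Replacing $X$ by $\E X$ through Jensen's inequality, and then $\E X$ by $y_i$, we obtain
\[
\big(\E\dist^2(g+ay_i/\delta,K)\big)^{1/2}\le\sqrt{d_i}+o(\sqrt s).
\]

Let $y^\circ$ be the sum of $L^{-1}\sum_{i=n}^Jy_i$ and a unit vector of $K$. It is nonzero and has norm $o(\sqrt s)$. Moreover $y^\circ/\delta_i-ay_i/\delta\in K$, and adding an element of $K$ to a point never increases its distance to $K$. This proves the lemma.
\end{proof}

\subsection{Adding Gaussian Directions}

Let $\Xi$ be a standard Gaussian matrix, let $g,h$ be independent standard Gaussian vectors, and let $\varphi$ be continuous on a product $\mathcal W\times\mathcal U$ of compact sets. Put
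\[
\Phi=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\ \langle u,\Xi w\rangle+\varphi(w,u),\qquad
\phi=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\ \|w\|\langle g,u\rangle+\|u\|\langle h,w\rangle+\varphi(w,u).
\]
The Gaussian min-max theorem \cite{Gor}, \cite[(16) and (21)]{TOH} states that $\PP(\Phi<t)\le2\PP(\phi\le t)$. If the sets are convex and $\varphi$ is convex-concave, then also $\PP(\Phi>t)\le2\PP(\phi\ge t)$.

\begin{lemma}\label{lem:free}
Let $b_1,b_2,\dots$ be independent standard Gaussian vectors in $\R^M$, and let $B_j=[b_1,\dots,b_j]$.

\noindent{\rm(i)} W.h.p., for all $n\le i<J$ and all $j\ge0$,
\[
\psi(C+\delta_iB_j\BB,\,2\tau_i)^2\le(d_i-j)_++o(s).
\]
{\rm(ii)} Let $j\in[(1+2/n)s,2s]$ be deterministic. W.h.p., every $r$ with $\|r\|\le2R_J$ can be written as $r=c+\delta_JB_jz$ with $c\in C$, $\|z\|\le1$ and $\|z\|_\infty\le L/\sqrt j$.
\end{lemma}

\begin{proof}
Rescale so that $\delta_i=1$, with $i=J$ in (ii). Intersecting $C$ with a large ball increases $\psi(C,1)$ by at most one, so we may assume that $C$ is compact. Its support function $h_C$ is nonnegative because $0\in C$.

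(i) By monotonicity in $j$ and (\ref{d}), it suffices to treat $j\le(n+2)s$. Put $\eta=2/L$. Take $\Xi=[g,B_j]$, $\mathcal W=\{\eta\}\times\frac12\BB$, $\mathcal U=\BB$ and $\varphi=-h_C(u)$. Then $\dist(\eta g,C+B_j\BB)\le\Phi$. Since $\|w\|\le1$ and $h_C\ge0$,
\[
\phi\le\min_{w\in\mathcal W}\big(\|w\|\dist(g,C)+\langle h,w\rangle\big)_+ .
\]
Write $h=(h_0,h')$. By Gaussian concentration, outside an event of probability $3e^{-L^2/2}$ we have
\[
\dist(g,C)\le p:=\psi(C,1)+L,\qquad\|h'\|\ge q:=(\sqrt j-1-L)_+,\qquad h_0\le L .
\]
Choose $w=\eta(1,-ah'/\|h'\|)$. Here $a=q/\sqrt{p^2-q^2}$ if this number is defined and at most $L/4$, and $a=L/4$ otherwise. Then
\[
\phi/\eta\le\big(p\sqrt{1+a^2}-qa+L\big)_+\le\sqrt{(p^2-q^2)_+}+4p/L+L\le\sqrt{(d_i-j)_+}+o(\sqrt s),
\]
where we used $L=o(\sqrt s)$. So $\Phi/\eta$ obeys the last bound except with probability $O(e^{-L^2/2})$. By Markov's inequality, so does the conditional median of $\eta^{-1}\dist(\eta g,C+B_j\BB)$ given $B_j$. This function of $g$ is $1$-Lipschitz, so its $L^2$ norm exceeds its median by $O(1)$. A union bound over $i$ and $j$ finishes the proof of (i).

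(ii) Let $Z=\{z\in\BB:\|z\|_\infty\le L/\sqrt j\}$. The minimum of the support function of $C+B_jZ$ on the unit sphere is
\[
\Phi=\min_{\|w\|=1}\max_{z\in Z}\ \langle z,B_j^Tw\rangle+h_C(w).
\]
In the comparison problem, call the Gaussian vectors $h\in\R^j$ and $g\in\R^M$. W.h.p.\ $h/\|h\|\in Z$, and this choice of $z$ gives $\phi\ge\|h\|-\dist(-g,C)$. Hence w.h.p.\ $\Phi\ge\sqrt j-\sqrt{d_J}-o(\sqrt s)$. By (\ref{d}) this is at least a constant times $\sqrt s$, whereas $2R_J/\delta_J=o(\sqrt s)$.
\end{proof}

\subsection{The Cost of Changing Scale}

\begin{lemma}\label{lem:cost}
For every nonempty closed convex set $T$ and $0<\rho<\tau$,
\[
-\ln\E f_{T,\rho}(\tau g)\le\psi(T,2\tau)^2\big(\ln(\tau/\rho)+4\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$, and put $\Psi=\psi(T,2)^2$. The map $p(y)=y-P_Ty$ is $1$-Lipschitz and is the gradient of a convex function, so $0\preceq\nabla p\preceq I$ almost everywhere. Write $p=p(g)$. If $p\ne0$, the supporting half-space of $T$ at $P_Tg$ gives $\dist(2g,T)\ge\|p\|+\langle p,g\rangle/\|p\|$. Hence $\langle p,g\rangle\le\frac14\dist^2(2g,T)$. Gaussian integration by parts and Jensen's inequality now give
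\[
0\le\E\operatorname{tr}\nabla p=\E\langle p,g\rangle\le\Psi,\qquad\E\|p\|^2\le\E\dist^2(2g,T)=4\Psi .
\]
The map $y\mapsto y-(1-\rho)p(y)$ is a bi-Lipschitz bijection that multiplies the distance to $T$ by $\rho$. Its Jacobian is at least $\rho^{\operatorname{tr}\nabla p}$, because $1-(1-\rho)t\ge\rho^t$ on $[0,1]$. Changing variables yields
\[
\E f_{T,\rho}(g)\ge\E\exp\big(-\ln(1/\rho)\operatorname{tr}\nabla p+(1-\rho)\langle p,g\rangle-\|p\|^2\big).
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:stage}
Assume the event of Lemma \ref{lem:free}(i). Let $n\le i<J$, $j\ge0$, $\|r\|\le R_i$ and $T=r+C+\delta_iB_j\BB$. Then both $\E f_{T,\rho_{i+1}}(\tau_ig)$ and $\PP(\dist(\tau_ig,T)\le R_{i+1})$ are at least
\[
\exp\big(-\theta\Lambda(d_i-j)_+-o(s\Lambda)\big).
\]
\end{corollary}

\begin{proof}
Since $R_i=o(\tau_i\sqrt s)$, we have $\psi(T,2\tau_i)^2\le(d_i-j)_++o(s)$. Also $\ln(\tau_i/\rho_{i+1})=\theta\Lambda+\ln L$. Lemma \ref{lem:cost} gives the first bound. Points farther than $R_{i+1}$ from $T$ contribute at most $\exp(-sL^{3/2}/2)$ to the expectation, which gives the second.
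\end{proof}

\section{Gradient Support Selection Algorithm}

An algorithm is \emph{one-pass} if it reads the columns in order and irrevocably accepts or rejects each one before seeing the next. Coefficients may be changed at any time. We build such an algorithm from two routines. For the analysis we imagine an infinite supply of columns; Lemma \ref{lem:block}(iv) shows that $N$ are enough.

\subsection{Selecting a Block of Columns}

Put $\xi_*=\sqrt{2\Lambda}-4$. The routine \textsc{Block}$(v,m)$ takes $v\in\R^M$ and an even integer $m\ge L+\|v\|^2/\xi_*^2$. Write $v=\xi\sqrt m\,u$ with $\|u\|=1$ and $0\le\xi\le\xi_*$. The routine accepts the next $m/2$ columns $a$ with $\langle a,u\rangle\in[\xi+2,\xi+3]$, and then the next $m/2$ with $\langle a,u\rangle\in[\xi-3,\xi-2]$.

Let $A_P$ be the matrix of accepted columns. Put $t=A_P^Tu$, let $\bar t$ be the mean of its entries, and put $t'=t-\bar t\one$. Then $|\bar t-\xi|\le\frac12$, $\|t'\|_\infty\le4$ and $\|t'\|^2\ge4m$. Draw a standard Gaussian vector $(\zeta_0,\zeta)\in\R\times\R^{m-2}$. The block \emph{fails} if $|\zeta_0|>\sqrt m/2$ or $\|\zeta\|^2>4m$, which has probability at most $3e^{-m/8}\le3N^{-1/8}$. Otherwise, draw $\Omega$ uniformly among the linear isometries $\R^{m-1}\to\one^\perp$ satisfying
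\[
\Omega\big(\zeta,\sqrt{\|t'\|^2-\|\zeta\|^2}\big)=t',
\]
and let $V$ consist of the first $m-2$ columns of $\Omega$. On failure, let $V$ be any fixed isometry $\R^{m-2}\to\one^\perp$. With $E=A_P-ut^T$, the routine returns
\[
g=\zeta_0u+E\one/\sqrt m,\qquad B=u\zeta^T+EV .
\]
We call the columns of $B$ \emph{free directions}.

\begin{lemma}\label{lem:block}
Suppose that $v$ and $m$ are determined by the past.

\noindent{\rm(i)} Given the past, $[g,B]$ is a standard Gaussian matrix.

\noindent{\rm(ii)} Unless the block fails, $B=A_PV$ and $A_P\one/\sqrt m=v+g+e$ with $\|e\|^2\le m$.

\noindent{\rm(iii)} Suppose that the block does not fail, and that $z\in\R^{m-2}$ is chosen later and depends on this block only through $(t,\zeta_0,\zeta,g,B)$. Then $\|Vz\|_\infty\le L\|z\|/\sqrt m$ except with probability $N^{-1}$.

\noindent{\rm(iv)} In any sequence of calls, w.h.p.\ only $o(N)$ columns are read during the first $2s$ acceptances.
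\end{lemma}

\begin{proof}
Acceptance depends only on the component along $u$. So the columns of $E$ are independent standard Gaussian vectors in $u^\perp$, independent of $(t,\zeta_0,\zeta,\Omega)$. The matrix $[\one/\sqrt m,V]$ has orthonormal columns, so $E[\one/\sqrt m,V]$ has the same two properties. This proves (i). Part (ii) follows from $V^Tt=\zeta$ and $e=(\sqrt m(\bar t-\xi)-\zeta_0)u$.

By the same independence, conditioning on $z$ does not change the law of $\Omega$ given $(t,\zeta)$. Hence $Vz$ is the sum of two vectors of norm at most $\|z\|$: a multiple of $t'$, and a vector with uniform direction in $\{\one,t'\}^\perp$. The entries of the first are at most $2\|z\|/\sqrt m$ in absolute value. An entry of the second exceeds $L\|z\|/(2\sqrt m)$ in absolute value with probability at most $2e^{-cL^2}$, where $c>0$ is absolute. This proves (iii).

Each column read is accepted with conditional probability at least $(2\pi)^{-1/2}e^{-(\xi_*+3)^2/2}$. The ratio of this number to $s/N=e^{-\Lambda}$ tends to infinity, so Markov's inequality gives (iv).
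\end{proof}

By (i), the free directions of successive blocks form an independent Gaussian sequence $b_1,b_2,\dots$, which we extend by auxiliary Gaussian vectors. Lemma \ref{lem:free} applies to this sequence. When no block fails, we write the first $j$ free directions as $B_j=AV_j$.

\subsection{Steering Towards a Target}

The routine \textsc{Steer}$(f,\tau,\rho)$ takes a measurable $f:\R^M\to[0,1]$ and scales $\tau>\rho$. Define
\[
U_t(y)=-\ln\E f(y+\sqrt t\,g).
\]
This function is nonnegative, and $\|y\|^2/(2t)-U_t(y)$ is convex, being the logarithm of a Laplace transform. It follows that $\|\nabla U_t\|^2\le2U_t/t$, that is,
\begin{equation}\label{lip}
\sqrt{U_t}\ \text{ is }(2t)^{-1/2}\text{-Lipschitz.}
\end{equation}

Put $\alpha=\Lambda^{-1/2}$, $t_k=\tau^2(1-\alpha)^k$ and $\Delta_k=t_{k-1}-t_k$. Let $k_*$ be the first $k$ with $t_k\le\rho^2$. Start from $y_0=0$ and $x^0=0$. For $k=1,\dots,k_*$, do the following.
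\begin{enumerate}
\item Put $v_k=(y_{k-1}-Ax^{k-1})/\sqrt{\Delta_k}$. Call \textsc{Block}$(v_k,m_k)$ with the least permitted $m_k$, and denote its vector $g$ by $g_k$. Obtain $x^k$ from $x^{k-1}$ by giving the new columns the coefficient $\sqrt{\Delta_k/m_k}$.
\item Put $w_k=y_{k-1}+\sqrt{\Delta_k}\,g_k$. Let $y_k$ minimize, up to an additive error of one,
\begin{equation}\label{prox}
U_{t_k}(y)+\frac{\|y-w_k\|^2}{2(1+\alpha)\Delta_k}.
\end{equation}
\end{enumerate}
The output is $x'=x^{k_*}$. Thus each block is selected by its correlation with an implicit gradient step for $U_t$. We allow $m_1$ to be increased by an even \emph{padding} $m_0=O(s)$, which is zero unless stated otherwise.

\begin{lemma}\label{lem:steer}
Suppose that $\ln(\tau/\rho)=O(\Lambda)$ and $U:=-\ln\E f(\tau g)=O(s\Lambda)$. Then w.h.p.\ no block fails and the following hold.

\noindent{\rm(i)} At most $m_0+U/\Lambda+o(s)$ columns are accepted. The number of free directions differs from the number of accepted columns by $o(s)$.

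\noindent{\rm(ii)} The coefficients in a block of size $m$ are at least $\rho/(L\sqrt m)$.

\noindent{\rm(iii)} Suppose that $f\le e^{O(s\Lambda)}\int f_{T_\omega,\rho}\,\Pi(d\omega)$, where the $T_\omega$ are closed convex sets and $\Pi$ has mass at most one. Then $\dist(Ax',T_\omega)=O(\rho\sqrt{s\Lambda})$ for some $\omega$.
\end{lemma}

\begin{proof}
We have $k_*=O(\Lambda^{3/2})$. So w.h.p.\ no block fails, and $k_*L=o(s)$. Part (ii) follows from $\Delta_k\ge\alpha\rho^2$.

For a function $F$, put $W(w)=\inf_y\big(F(y)+\|y-w\|^2/(2+2\alpha)\big)$. Let $\pi$ be the density of $\gamma$ and let $\beta=\alpha/(1+\alpha)$. Then
\[
\big(e^{\alpha W(w)}\pi(w)\big)^{1-\beta}\big(e^{-F(y)}\pi(y)\big)^\beta\le\pi\big((1-\beta)w+\beta y\big).
\]
The Pr\'ekopa--Leindler inequality gives $\E e^{\alpha W(g)}\le(\E e^{-F(g)})^{-\alpha}$. Apply this to $F=U_{t_k}(y_{k-1}+\sqrt{\Delta_k}\,\cdot)$, for which $-\ln\E e^{-F(g)}=U_{t_{k-1}}(y_{k-1})$. With $p_k=(y_k-w_k)/\sqrt{\Delta_k}$, we find that
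\[
\exp\Big(\alpha\Big[U_{t_k}(y_k)+\sum_{l\le k}\frac{\|p_l\|^2}{2(1+\alpha)}-k\Big]\Big)
\]
is a supermartingale. Put $P^2=\sum_k\|p_k\|^2$ and $t=t_{k_*}$. With probability at least $1-e^{-\alpha s}$,
\begin{equation}\label{energy}
U_t(y_{k_*})+\frac{P^2}{2(1+\alpha)}\le U+s+k_* .
\end{equation}

By Lemma \ref{lem:block}(ii), $Ax^k=w_k+\sqrt{\Delta_k}\,e_k$ with $\|e_k\|^2\le m_k$. Thus $v_1=0$ and $v_{k+1}=(p_k-e_k)/\sqrt{1-\alpha}$. The total $\bar m=\sum_km_k$ therefore satisfies
\[
\bar m\le m_0+k_*(L+2)+\frac{(P+\sqrt{\bar m})^2}{(1-\alpha)\xi_*^2}.
\]
Since $\xi_*^2=(2-o(1))\Lambda$, this and (\ref{energy}) give first $\bar m=O(s)$, and then the bound in (i). The number of free directions is $\bar m-2k_*$.

Next, $\|Ax'-y_{k_*}\|=O(\sqrt{ts\Lambda})$, so (\ref{lip}) and (\ref{energy}) give $U_t(Ax')=O(s\Lambda)$. Let $T$ be closed and convex, and put $D=\dist(y,T)$. If $D>0$, a supporting half-space gives $\dist(y+\sqrt tg,T)\ge(D+\sqrt t\,\zeta)_+$ with $\zeta\sim N(0,1)$. Use the inequality $-a_+^2/(2\rho^2)\le-qa+q^2\rho^2/2$ with $q=D/(t+\rho^2)$. It yields
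\[
\E f_{T,\rho}(y+\sqrt tg)\le e^{-D^2/(2t+2\rho^2)}\le e^{-D^2/(4\rho^2)}.
\]
Taking $y=Ax'$ and integrating against $\Pi$ proves (iii).
\end{proof}

\subsection{The Algorithm and Its Guarantee}

Table \ref{tab} gives the gradient support selection algorithm (GSSA). Each stage reduces the residual by one scale. Free directions from earlier stages enlarge the target, which makes later stages cheaper. They are used with a delay of one stage so that the coefficients stay positive.

\begin{table}[h]
\caption{The framework of GSSA.}\label{tab}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{13.3cm}}\hline
\textbf{Step 0}&(Stage $n-1$.) Compute $y^\circ$ and put $T=K+(2J-n)y^\circ$. Let $x$ be the output of \textsc{Steer}$(f_{T,\rho_n},1,\rho_n)$. Set $r_n=P_T(Ax)-Ax$ and $i=n$.\\
\textbf{Step 1}&(Stage $i$.) Let $j$ be the number of free directions produced before stage $i-1$, and put $T=r_i+C+\delta_iB_j\BB$. Let $x'$ be the output of \textsc{Steer}$(f_{T,\rho_{i+1}},\tau_i,\rho_{i+1})$. If $i=J-2$, use the least padding that brings the number of columns accepted so far to at least $(1+3/n)s$.\\
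\textbf{Step 2}&Write $P_T(Ax')=r_i+c+\delta_iB_jw$ with $c\in C$ and $w\in\BB$. Set $r_{i+1}=P_T(Ax')-Ax'$, and replace $x$ by $x+x'-\delta_iV_jw$.\\
\textbf{Step 3}&If $i=J-1$, output the set $\Gamma$ of accepted columns. Otherwise increase $i$ by one and return to Step 1.\\\hline
\end{tabular}
\end{table}

Running time counts real arithmetic operations, Gaussian samples and calls to an oracle for $P_K$.

\begin{theorem}\label{thm:alg}
Fix $\epsilon>0$ and an integer $n\ge\max(10,7/\epsilon)$. Let an admissible $s\ge\sigma$ be given. Then GSSA is a one-pass algorithm that can be run in time polynomial in $M$ and $N$, with an exponent depending on $n$. W.h.p.\ it outputs a set $\Gamma$ with $|\Gamma|\le(\kappa+\epsilon)s$ such that the convex system
\[
Ax\in Q,\qquad x\ge0,\qquad\operatorname{supp}(x)\subseteq\Gamma
\]
has a solution.
\end{theorem}

\begin{proof}
There are boundedly many stages, so we may work on the intersection of the high-probability events used below.

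\emph{Feasibility.} By (\ref{G}) and concavity, $-\ln\E f_{K,\rho_n}(g)\le(1+o(1))G(\lambda_n)$. By (\ref{lip}), the shift by $(2J-n)y^\circ$ adds $o(s\Lambda)$. So Lemma \ref{lem:steer} applies in Step 0 with $U\le G(\lambda_n)+o(s\Lambda)$. By Corollary \ref{cor:stage}, it applies in stage $i$ as long as $\|r_i\|\le R_i$. Part (iii) of that lemma and the update in Step 2 show by induction that, before stage $i$ and also for $i=J$,
\begin{equation}\label{inv}
Ax+r_i\in K+(2J-i)y^\circ,\qquad\|r_i\|=o(R_i).
\end{equation}
Because of the padding, at least $j=\lceil(1+2/n)s\rceil$ free directions are produced before stage $J-1$. By Lemma \ref{lem:free}(ii), $-r_J=c+\delta_JB_jz$ with $c\in C$ and $\|z\|\le1$. Then $\hat x=x-\delta_JV_jz$ satisfies
\[
A\hat x=Ax+r_J+c\in K+(J-1)y^\circ\subseteq K\setminus\{0\}.
\]

\emph{Nonnegativity.} A block of size $m$ from stage $i$ starts with coefficients at least $\delta_{i+1}/(L^3\sqrt m)$. Its total later correction is $Vz$ with $\|z\|\le\delta_{i+2}+\delta_{i+3}+\dots\le2\delta_{i+2}$. The vector $z$ is computed without further reference to the block's isometry $\Omega$. By Lemma \ref{lem:block}(iii), each coefficient changes by at most $2L\delta_{i+2}/\sqrt m$. Hence $\hat x\ge0$.

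\emph{Sparsity.} Let $c_i$ be the number of columns accepted before stage $i$. Then $c_{n-1}=0$, and Lemma \ref{lem:steer}(i) gives
\begin{equation}\label{rec}
c_n\le\frac{G(\lambda_n)}\Lambda+o(s)=\theta\sum_{k=1}^nd_k+o(s),\qquad c_{i+1}\le c_i+\theta(d_i-c_{i-1})_++o(s)
\end{equation}
for $n\le i\le J-3$. The numbers $d_i-c_{i-1}$ are nonincreasing. Let $q$ be the last index in this range at which $d_q-c_{q-1}\ge0$. Then $c_{J-2}\le c_{q+1}+o(s)$.

Put $u_i=c_{i+1}-\theta c_i$. Since $u_{i-1}\le c_i$, (\ref{rec}) gives $u_i\le(1-\theta)u_{i-1}+\theta d_i+o(s)$ for $n\le i\le q$. Iterating from $u_{n-1}=c_n$, we get
\[
(1-\theta)c_{q+1}\le u_q\le\theta d_n+(1-\theta)^{-n}\,\theta\sum_{k=1}^qe^{-(q-k)\theta}d_k+o(s).
\]
The weights increase with $k$, and the $d_k$ do not. Chebyshev's sum inequality, (\ref{F}) and (\ref{kappa}) give
\[
\theta\sum_{k=1}^qe^{-(q-k)\theta}d_k\le e^\theta(1-e^{-q\theta})\frac{G(\lambda_q)}{\lambda_q}\le e^\theta(1-e^{-q\theta})\Big(1+\frac1{q\theta}\Big)s\le e^\theta\kappa s .
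\]
After the last two stages, $|\Gamma|\le\max\{c_{J-2},(1+3/n)s\}+2\theta d_n+o(s)$. For $n\ge10$ we have $(1-\theta)^{-n-1}e^\theta\le1+2/n$ and $\theta d_n\le1.1s/n$. Therefore $|\Gamma|\le(\kappa+7/n)s<2s$. By Lemma \ref{lem:block}(iv), the columns do not run out.

\emph{Running time.} The proof tolerates errors of size $\delta_i$ in the points $y_i$ of Lemma \ref{lem:anchor}, and an additive error of one in (\ref{prox}). In Step 2, any point of $T$ within $\rho_{i+1}$ of the projection will do. All scales are at least $N^{-O(n)}$, so inverse-polynomial accuracy is enough throughout.

Projecting $y$ onto $T$ amounts to minimizing the smooth convex function $\dist^2(y-r_i+y^\circ-\delta_iB_jw,K)$ over $w\in\BB$. The projected gradient method does this to the required accuracy in polynomial time. Since $f=f_{T,\rho}$ is log-concave, $U_t$ is convex by Pr\'ekopa's theorem. So (\ref{prox}) is strongly convex with condition number at most two, and gradient descent with approximate gradients solves it. Finally, $\nabla U_t(y)=(y-\E X)/t$, where $X$ has density proportional to $f(\cdot)e^{-\|\cdot-y\|^2/(2t)}$.

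It remains to estimate these means and those in Lemma \ref{lem:anchor}. In every case the potential is $\mu$-strongly convex with $\mu'$-Lipschitz gradient, where $\mu'$ and $1/\mu$ are at most $N^{O(n)}$. For such a potential, the Langevin algorithm reaches $2$-Wasserstein error $\varepsilon'$ in a number of steps polynomial in $M$, $\mu'$, $1/\mu$, $1/\varepsilon'$ and the logarithm of the initial error. It needs gradients only to inverse-polynomial accuracy \cite{DK}. Averaging polynomially many runs gives all the means w.h.p.
\end{proof}

\section{Sufficient Condition for Feasibility}

GSSA loses a constant factor because a column becomes a free direction only after it has been selected. To reach $\sigma$, we select the columns for all the fine scales jointly. This step is not efficient. It rests on a second moment estimate that loses an exponential factor, and we recover that factor with one short call to \textsc{Steer}.

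Let $\mathcal T_af(y)=\E f(ay+\sqrt{1-a^2}\,g)$, and take norms with respect to $\gamma$. For $f\ge0$, the inequalities of Nelson \cite{Nel} and Borell \cite{Bor} give $\|\mathcal T_af\|_2\le\|f\|_{1+a^2}$ and $\|\mathcal T_af\|_{-1}\ge\|f\|_{1-2a^2}$. Consequently, if $\E f=1$, $f\le e^H$ and $0<a\le\frac12$, then
\begin{equation}\label{hyper}
\E(\mathcal T_af)^2\le e^{2a^2H},\qquad\E(\mathcal T_af)^{-1}\le e^{4a^2H}.
\end{equation}

\begin{theorem}\label{thm:suf}
If $s\ge\sigma$ is admissible and $\epsilon>0$ is fixed, then $s_+^*\le(1+\epsilon)s$ w.h.p.
\end{theorem}

\begin{proof}
Take $n\ge\max(10,10/\epsilon)$, and divide the columns into three nearly equal parts. Run Step 0 of GSSA on the first part. W.h.p.\ it produces a vector $\bar x$ and a residual $r_n$ satisfying (\ref{inv}), together with $j\le G(\lambda_n)/\Lambda+o(s)$ free directions, and $\|\bar x\|_0=j+o(s)$. Also w.h.p., the bounds of Lemma \ref{lem:free}(i) hold for $B_0$ and $B_j$. In Parts 1--3 we condition on such an outcome. Put
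\[
m=\lceil(1+4/n)s\rceil-j .
\]
Since $G(\lambda_n)\le(1+1/n)s\Lambda$, we have $2s/n\le m\le2s$.

\emph{Part 1: a measure on the remaining target.} Define random vectors $Y_n,\dots,Y_{J-1}$ successively. Put $T_n=r_n+C$, and $T_i=r_i+C+\delta_iB_j\BB$ for $i>n$. Draw $Y_i$ from $N(0,\tau_i^2I)$ conditioned on $\dist(Y_i,T_i)\le R_{i+1}$, and set $r_{i+1}=P_{T_i}Y_i-Y_i$. By Corollary \ref{cor:stage}, the conditioning event has probability at least $e^{-H_i}$, where
\[
H_n=\theta\Lambda d_n+o(s\Lambda),\qquad H_i=\theta\Lambda(d_i-j)_++o(s\Lambda)\quad(n<i<J).
\]
Put $H_i=0$ for $i\ge J$, and $H=\sum_iH_i=O(s\Lambda)$. We claim that
\begin{equation}\label{Hsum}
H_n+\dots+H_{n+k}\le m\Lambda(1+k\theta),\qquad k\ge0 .
\end{equation}
Indeed, the indices $i\in(n,n+k]$ with $i<J$ and $d_i>j$ form an initial segment, say of length $l\le k$. By (\ref{F}) and the bound on $j$,
\[
\theta\sum_{i=n+1}^{n+l}(d_i-j)=\frac{G(\lambda_{n+l})-G(\lambda_n)}\Lambda-l\theta j\le(s-j)(1+l\theta)+\frac sn+o(s).
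\]
Now (\ref{Hsum}) follows from $s-j\le m-4s/n$ and $\theta d_n\le1.1s/n$.

Let $\tau^2=\sum_{i=n}^{J-1}\tau_i^2$, and let $f$ be the density of $\sum_iY_i$ with respect to $N(0,\tau^2I)$. Then $f\le e^H$. The residuals telescope, so $f$ vanishes outside the closed convex set
\[
T=r_n+(J-n)C+2\delta_{n+1}B_j\BB+R_J\BB .
\]

\emph{Part 2: correlations of $f$.} Let $Y,Y'\sim N(0,\tau^2I)$ be jointly Gaussian with cross-covariance $c\tau^2I$, where $0<c\le1$. We claim that for $1\le k\le J$,
\begin{equation}\label{corr}
1-c\ge\frac{e^{-2k\theta\Lambda}}{2L^2}\quad\Longrightarrow\quad\E f(Y)f(Y')\le\exp\big(H_n+\dots+H_{n+k}+o(s\Lambda)\big).
\end{equation}
If $n+k\ge J-1$, the conclusion holds for every $c$, because $f\le e^H$. Otherwise, write $c=\tau^2/(\tau^2+\omega^2)$. Then $\omega^2\ge\tau_{n+k}^2/(2L^2)$.

Two conditionally independent copies of $Y$ given $Y+\omega g$ have correlation $c$. Hence $\E f(Y)f(Y')$ is the second moment of the likelihood ratio of $\sum_iY_i+\omega g$, where the reference law makes the $Y_i$ independent and unconditioned. This second moment can only increase if we observe instead
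\[
Y_n,\ \dots,\ Y_{n+k}\qquad\text{and}\qquad\sum_{i>n+k}Y_i+\omega g .
\]
The likelihood ratio of the first group has mean one and is at most $\exp(H_n+\dots+H_{n+k})$. Given that group, the likelihood ratio of the last vector is, after rescaling, of the form $\mathcal T_a\tilde f$. Here $\E\tilde f=1$, $\tilde f\le e^H$, and
\[
a^2\le2\tau_{n+k+1}^2/\omega^2\le4L^2e^{-2\theta\Lambda}=o(1).
\]
The first inequality in (\ref{hyper}) proves (\ref{corr}).

\emph{Part 3: a second moment over sparse vectors.} In the second part of the columns, form $m$ disjoint groups of equal size at least $e^\Lambda/7$. Let $\Pi$ be the law of the following unit vector $x$. Choose one column uniformly from each group. Independently, choose the $m$ coefficients uniformly from the part of the unit sphere where all coordinates are at least $1/(2\sqrt m)$. This part has relative area at least $8^{-m}$, because it contains the normalization of every vector in $[1,2]^m$, and a standard Gaussian vector lies in that cube with probability at least $8^{-m}$.

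Let $x,x'$ be independent with law $\Pi$, and let $\beta=e^{-k\theta\Lambda}$ with $1\le k\le J$. If $\|x-x'\|\le\beta$, then the chosen columns agree in all but $2m\beta^2=o(m)$ groups, and the two coefficient vectors are within $\beta$ of each other. A spherical cap of radius $\beta$ has relative area at most $\beta^{m-1}$. Therefore
\begin{equation}\label{overlap}
\PP\big(\|x-x'\|\le e^{-k\theta\Lambda}\big)\le\exp\big(-m\Lambda(1+k\theta)+o(s\Lambda)\big).
\end{equation}

Put $\tau'=\tau\sqrt{1-L^{-2}}$ and $Y_x=\tau'g+(\tau/L)Ax$. Over the randomness of $g$ and $A$, the vectors $Y_x$ and $Y_{x'}$ have law $N(0,\tau^2I)$ and correlation $c=1-\|x-x'\|^2/(2L^2)$. We average $\E f(Y_x)f(Y_{x'})$ over $x$ and $x'$, grouping the pairs by distance.

By (\ref{corr}), pairs at distance at least $e^{-\theta\Lambda}$ contribute at most $\exp(2.2s\Lambda/n+o(s\Lambda))$. For $2\le k\le J$, consider the pairs with distance in $[e^{-k\theta\Lambda},e^{-(k-1)\theta\Lambda})$, and include all smaller distances when $k=J$. By (\ref{Hsum}), (\ref{corr}) and (\ref{overlap}), these contribute at most $\exp(m\theta\Lambda+o(s\Lambda))$. Hence
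\begin{equation}\label{second}
\E\Big(\int f(Y_x)\,\Pi(dx)\Big)^2\le e^{3s\Lambda/n}.
\end{equation}

\emph{Part 4: an exact solution.} Call $x$, with support $S$, \emph{good} if $\E_gf(Y_x)\ge e^{-s}$ and the matrix $[B_j,A_S]$ has the property in Lemma \ref{lem:free}(ii). For $x\sim\Pi$, the first requirement holds w.h.p.\ by Markov's inequality and the second inequality in (\ref{hyper}) with $a=1/L$. The second requirement holds w.h.p.\ because, without the conditioning on Step 0, $[B_j,A_S]$ is a standard Gaussian matrix with $\lceil(1+4/n)s\rceil$ columns. By Markov's inequality, w.h.p.\ the good vectors have $\Pi$-measure at least $\frac12$. Put
\[
Z(y)=\int_{x\text{ good}}f\big(y+(\tau/L)Ax\big)\,\Pi(dx).
\]
W.h.p.\ we have $\E_gZ(\tau'g)\ge e^{-s}/2$ and, by (\ref{second}), $\E_gZ(\tau'g)^2\le e^{4s\Lambda/n}$. The Cauchy--Schwarz inequality then gives
\[
\E_g\min\{1,Z(\tau'g)\}\ge\frac{(\E_gZ(\tau'g))^2}{1+\E_gZ(\tau'g)^2}\ge e^{-5s\Lambda/n}.
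\]

Run \textsc{Steer}$(\min\{1,Z\},\tau',\rho_J)$ on the third part of the columns. By Lemma \ref{lem:steer}(i), w.h.p.\ its output $x''\ge0$ has at most $5s/n+o(s)$ nonzero entries. Since $f\le e^Hf_{T,\rho_J}$, part (iii) of that lemma provides a good $x$ with $\dist(Ax''+(\tau/L)Ax,T)\le R_J$. That is,
\[
Ax''+(\tau/L)Ax=r_n+(J-n)c+2\delta_{n+1}B_jw+r,\qquad c\in C,\quad\|w\|\le1,\quad\|r\|\le2R_J .
\]
Because $x$ is good, $r=c'+\delta_J(B_jz+A_Sz')$ with $c'\in C$, $\|z\|\le1$ and $\|z'\|_\infty\le L/\sqrt m$. Regard $z'$ as a vector supported on $S$, and put
\[
\hat x=\big(\bar x-V_j(2\delta_{n+1}w+\delta_Jz)\big)+\big((\tau/L)x-\delta_Jz'\big)+x'' .
\]
Then $A\hat x=A\bar x+r_n+(J-n)c+c'$, which lies in $K+(J-1)y^\circ\subseteq K\setminus\{0\}$ by (\ref{inv}).

The vectors $w$ and $z$ can be chosen without further reference to the isometries of Step 0. So the first bracket is nonnegative w.h.p., exactly as in the proof of Theorem \ref{thm:alg}. The second bracket is nonnegative because the entries of $(\tau/L)x$ on $S$ are at least $\delta_n/(2L^2\sqrt m)$. Finally,
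\[
\|\hat x\|_0\le j+m+5s/n+o(s)\le(1+10/n)s .\qedhere
\]
\end{proof}

Theorems \ref{thm:nec}, \ref{thm:alg} and \ref{thm:suf} together give the main result.

\begin{corollary}\label{cor:main}
Let $A$ be standard Gaussian, and let $Q\subset\R^M\setminus\{0\}$ be a deterministic compact convex set whose threshold $\sigma$ is admissible. For every fixed $\epsilon>0$, w.h.p.
\[
(1-\epsilon)\sigma\le s^*\le s_+^*\le(1+\epsilon)\sigma .
\]
Moreover, with input $s=\sigma$ and a large enough fixed $n$, GSSA w.h.p.\ selects at most $(\kappa+\epsilon)s^*$ columns that support a nonnegative solution.
\end{corollary}

\section{Examples}

\subsection{Equations and Inequalities}

Let $M=p+q$ with $q\ge1$, and let $Q=\{y\ge0:\sum_iy_i=1,\ y_1=\dots=y_p=0\}$. Then $K=\{0\}^p\times\R_+^q$ imposes $p$ equations and $q$ inequalities, and (\ref{G}) gives
\[
G(\lambda)=p\lambda+q\ln\frac2{1+e^{-\lambda}} .
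\]
Suppose that $\sigma$ is admissible, and put $\Lambda=\ln(N/\sigma)$. The bound $G(\lambda)\le p\lambda+q\ln2$ gives an upper estimate for $\sigma$. Taking $\lambda\to\infty$ and $\lambda=\sqrt\Lambda$ in (\ref{F}) gives matching lower estimates. Thus
\[
\sigma=(1+o(1))\max\{p,\ q\ln2/\Lambda\}.
\]
The two costs do not add: the support pays for the inequalities, and the coefficients on that same support pay for the equations.

\subsection{Small Residuals and Optimality of the Constant}

\begin{theorem}\label{thm:online}
Let $c$ attain the maximum in (\ref{kappa}), and let $M=\lfloor\sqrt N\rfloor$. Let $Q$ be the ball of radius $(M/N)^c$ about a unit vector $b$. Fix $\epsilon\in(0,1)$ and a one-pass algorithm, which may be randomized and computationally unbounded. The probability that it accepts at most $(\kappa-\epsilon)s_+^*$ columns and that their span meets $Q$ tends to zero.
\end{theorem}

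\begin{proof}
Put $\Lambda_0=\ln(N/M)$. In $\R^d$, the squared sine of the angle between a Gaussian vector and a fixed line has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Hence the sine is at most $t\in(0,1)$ with probability between $2t^{d-1}/(\pi d)$ and $t^{d-1}$. Since $G\le-\ln\gamma(K)$, it follows that
\[
G(\lambda)\le M\min\{\lambda,c\Lambda_0\}+O(\ln M)\le\frac{cM}{1+c}(\Lambda_0+\lambda)+O(\ln M).
\]
By Theorem \ref{thm:suf}, w.h.p.\ $s_+^*\le(1+o(1))cM/(1+c)$. We have $\kappa c/(1+c)=1-e^{-c}$. So it suffices to show that $k=\lfloor\beta M\rfloor$ accepted columns are not enough, for each fixed $\beta<1-e^{-c}$.

Let $D_j$ be the distance from $b$ to the span of the first $j$ accepted columns. Consider a column that arrives when $j<k$ columns have been accepted, and let $X$ be the amount by which accepting it would decrease $\ln D_j$. Given the past, $e^{-X}$ is a sine as above with $d=M-j$. Hence the excess $((M-j-1)X-\Lambda_0)_+$ has conditional mean at most $e^{-\Lambda_0}=M/N$. The sum of the excesses over all columns therefore has mean at most $M$, and is at most $M\sqrt{\Lambda_0}$ w.h.p. On this event, after any $l\le k$ acceptances,
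\[
\ln\frac1{D_l}\le\sum_{j<k}\frac{\Lambda_0}{M-j-1}+\frac{M\sqrt{\Lambda_0}}{M-k}=\Big(\ln\frac1{1-\beta}+o(1)\Big)\Lambda_0<c\Lambda_0 .
\]
So the span misses $Q$.
\end{proof}

\subsection{Comments}

\begin{itemize}
\item The set $Q$ must not depend on $A$. If $Q$ is built around $Ax$ for a planted sparse $x$, as in the recovery experiments of \cite{PXZ}, then $s^*$ can be much smaller than $\sigma$. We prove nothing about recovering such an $x$.
\item GSSA solves the combinatorial part of (\ref{sfp}). Computing the final coefficients on $\Gamma$ is an ordinary convex feasibility problem. We have not optimized the polynomial running time.
\item Theorem \ref{thm:online} concerns one-pass algorithms only. It does not exclude a better constant for other polynomial-time algorithms.
\end{itemize}

\section{Conclusion}

For Gaussian matrices and admissible sparsity levels, the generating function of the conic intrinsic volumes determines when the $SFP_{SN}$ with a fixed convex target is solvable. Nonnegativity has no first-order cost. A gradient method that selects columns in one pass comes arbitrarily close to the factor $\kappa=1.2984\ldots$, which is the best possible for such methods. It remains open whether any polynomial-time algorithm improves on $\kappa$, and what replaces (\ref{F}) when $s$ is proportional to $N$.

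\end{document}
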